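# LocalFit: When Local Marginals Determine the Global MRF in Vertical Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated data synthesis, several parties hold different attributes of the same people. VertiMRF builds a global Markov random field (MRF) from accurate local models and noisy cross-party statistics. We ask how much of the global MRF is already fixed by the parties' local marginals, and find that often all of it is, up to finitely many choices.

For two parties and pairwise MRFs with domain size $u$, we determine the dimension of the remaining ambiguity on a class of connected graphs that includes all trees, all graphs of girth at least five, and all graphs with large cross-party degrees. It is $0$, $u-1$ or $(u-1)^2$, according to a simple graph criterion. For any number of parties and MRFs with all $k$-way interactions on $d$ attributes, the ambiguity vanishes at $(k-1)\log_u d+O(\log\log d)$ attributes per party.

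Ambiguity also decides the cost of privacy. A generic pairwise MRF can be synthesized to accuracy $\alpha$ from $O(\alpha^{-2}+\epsilon^{-2})$ records if the ambiguity is zero. Otherwise, without a shared secret key, it takes $\Theta(\alpha^{-2}\epsilon^{-2})$.

## 1 Introduction

Synthetic data with differential privacy (DP) is commonly produced by measuring noisy marginals, fitting an MRF and sampling from it [3]. In the vertical setting, a marginal that spans two parties is much harder to measure than a local one, because the records must be aligned and the noise is larger.

VertiMRF, by Zhao et al. [19], therefore combines two sources. Each party sends a local MRF, and the server adds cross-party interactions estimated from sketches or randomized response. This design treats cross-party dependence as absent from the local distributions. For arbitrary distributions that is correct, but the server is fitting an MRF. This leads to our question:

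*If the global distribution is an MRF, when do the local marginals already determine it?*

There are three difficulties.

*C1: No overlap.* The parties share no attribute, and the two ends of a cross-party edge are never observed together.

*C2: No single view need suffice.* Each party sees a model with hidden variables, which may have more parameters than that party can identify.

*C3: Hidden symmetries.* Counting parameters can give the wrong answer. On a long cycle split between two parties, the count suggests no ambiguity, yet $u-1$ dimensions remain.

Statistical matching relies on common attributes [9], which C1 excludes. Identifiability theorems for hidden variables [1, 5, 15] treat a single observed marginal, so they do not address C2.

Our key observation is that summing out one party creates new interactions among the attributes of the others. These interactions can be measured locally, and they encode the cross-party parameters. Our contributions are as follows.

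- We compute the exact ambiguity for two parties on a broad class of graphs (Theorem 1). For trees we give an explicit reconstruction (Proposition 1).
- We find the party size at which an MRF with all $k$-way interactions becomes determined, for any number of parties (Theorem 2).
- We give a protocol, LocalFit, that needs cross-party statistics only to constant accuracy when the ambiguity is zero. The costs of accuracy and privacy then add (Theorem 3). When the ambiguity is positive, they must multiply (Theorem 4).

## 2 Preliminaries

### 2.1 Differential Privacy

A protocol runs on a public board, with public and private coins and any number of rounds. The parties share no secret key.

**Definition 1 (Differential Privacy [8]).** A protocol is $(\epsilon,\delta)$-DP if its transcripts $\Pi,\Pi'$ on any two datasets that differ by replacing one record satisfy $\Pr[\Pi\in R]\le e^\epsilon\Pr[\Pi'\in R]+\delta$ for all events $R$.

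We use two known results, with information measured in nats.

**Lemma 1 ([12]).** An $(\epsilon,\delta)$-DP mechanism on one bit is a post-processing of the mechanism that openly reveals the bit with probability $\delta$ and otherwise applies $\epsilon$-randomized response. In particular, its input and output have mutual information at most $\delta+\epsilon^2/2$.

**Lemma 2 ([11, Eq. (10)]).** Let two parties hold $X,Y\in\{\pm1\}^n$, consisting of independent pairs of unbiased bits with correlation $\rho$. The transcript $\Pi_\rho$ of any protocol satisfies $\mathrm{KL}(\Pi_\rho\|\Pi_0)\le\rho^2I(\Pi_\rho;X,Y)$.

### 2.2 Markov Random Fields

Let $V$ be a set of $d$ attributes with domain $\{0,\dots,r\}$, where $u=r+1\ge2$. Write $[r]=\{1,\dots,r\}$. A *structure* $\mathcal S$ of order $k\ge2$ is a family of nonempty subsets of $V$ of size at most $k$. It contains all singletons and is closed under taking nonempty subsets. Its MRFs are
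$$P_\theta(x)\propto\exp\Big(\sum_{T\in\mathcal S}\sum_{s\in[r]^T}\theta_{T,s}\,\mathbb 1[x_T=s]\Big).$$
The map from $\theta$ to the probabilities $P_\theta(x_T=s)$ is a diffeomorphism onto an open set [18].

A *pairwise* structure consists of the vertices and edges of a graph $G$. The *complete* structure contains every nonempty set of size at most $k$.

## 3 Determining the Global MRF from Local Marginals

### 3.1 Problem Definition

Party $i\in[m]$ holds the attributes $V_i$, where the $V_i$ are nonempty and partition $V$. Its *local marginal* $P_{V_i}$ is the joint distribution of all its attributes. Let $\Phi(\theta)=(P_{V_1},\dots,P_{V_m})$.

**Definition 2 (Ambiguity).** The ambiguity of a structure and a partition is $\kappa=\min_\theta\dim\ker d\Phi_\theta$.

Call $\theta$ *generic* if it attains this minimum and has no zero coordinate. Since $\Phi$ is analytic, almost every $\theta$ is generic. Near a generic $\theta$, the MRFs with the same local marginals form a manifold of dimension $\kappa$, by the constant rank theorem.

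If $\kappa=0$, almost every MRF shares its local marginals with only finitely many others. Indeed, $\Phi$ is rational in $e^\theta$, so the values with infinite fibers form a semialgebraic set of dimension smaller than the number of parameters. Its preimage is null because $\Phi$ is an immersion almost everywhere.

### 3.2 Overview of Our Solution

The kernel at any one parameter bounds $\kappa$ from above. We choose parameters at which nonzero attribute values are rare. The interactions induced in a local marginal then have simple leading terms, which give linear equations for the kernel. Sections 4 and 5 state the results of this analysis, and Section 6 applies them to private synthesis. All proofs are in the Appendix.

## 4 Pairwise MRFs on Two Parties

Let $m=2$. An edge of $G$ is a *cross edge* if its ends belong to different parties, and *local* otherwise. A cross edge is *heavy* if one of its ends meets at least nine cross edges.

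A *block* is a connected component of $G[V_1]$ or $G[V_2]$. Let $N(C)$ be the set of attributes outside a block $C$ that are adjacent to it. We call $G$ a *ring* if every block meets exactly two cross edges and the sets $N(C)$ are distinct pairs of nonadjacent attributes.

**Theorem 1 (Exact Ambiguity).** Let $G$ be connected, and suppose that every cross edge on a cycle of length three or four is heavy. Then
$$\kappa=\begin{cases}0&\text{if some block has }|N(C)|\ge3,\\ u-1&\text{if $G$ is a ring},\\ (u-1)^2&\text{otherwise.}\end{cases}$$

Thus one block with three neighbors fixes every cross edge, however far away. Even in the worst case, the ambiguity equals the parameter count of a single edge.

The first case holds exactly when some local marginal is generically not pairwise. Fitting only pairwise local models would therefore discard information about the cross edges.

**Short cycles.** Neither cycle length can be dropped from the hypothesis.

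- In any graph, form a triangle from an attribute $a\in V_1$ and new attributes $a'\in V_1$ and $b\in V_2$. The conditional law $P(b\mid a,a')$ has $r+2r^2$ free parameters. The local marginals see it only through $P(b\mid a)$, which has $r+r^2$. Hence $\kappa\ge r^2$.
- The binary MRF on $K_{2,3}$, with one side per party, has 11 parameters. Its local marginals have only $3+7$.

On trees, the finite ambiguity also disappears.

**Proposition 1 (Trees).** Let $G$ be a tree whose cross edges do not all lie on one path. Let $P$ be an MRF on $G$ in which each edge has an invertible two-way table and each attribute takes its $u$ values with distinct probabilities. Then the local marginals of order at most three determine $P$ among all distributions that are Markov on $G$.

## 5 Higher-Order MRFs on Many Parties

Sparsity is not needed when every party holds logarithmically many attributes.

**Theorem 2 (Party-Size Threshold).** Consider the complete structure of order $k$, with any number of parties. If every party size $D=|V_i|$ satisfies
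$$u^D\ge u^{3k-1}d^{k-1}D^k,\tag{1}$$
then $\kappa=0$. Conversely, $\kappa=0$ implies $\sum_iu^{|V_i|}\ge\binom dkr^k$.

For fixed $u$ and $k$ and parties of equal size, both bounds place the threshold at
$$D=(k-1)\log_ud+O(\log\log d).$$
At this size, all but a vanishing fraction of the parameters span several parties.

## 6 Differentially Private Synthesis

Each party has $n$ records drawn independently from its marginal of an MRF $P$. Among them, $n_0$ are *aligned*, meaning that they form known joint samples of $P$. A protocol *succeeds* if, with probability at least $0.9$, it outputs a distribution within total variation distance $\alpha$ of $P$. Synthetic records are sampled from that output. Throughout, $0<\epsilon\le1$.

**Algorithm 1 (LocalFit).**

1. Each party publishes its local histogram with $\mathrm{Lap}(6m/\epsilon)$ noise in each cell.
2. For each aligned record and each attribute $v$, the owner publishes a randomized response with budget $\epsilon/(3d)$. This gives unbiased estimates $\xi_v(s)$ of $\mathbb 1[x_v=s]$. They are bounded in absolute value by a public number $\beta\ge1$ with $\beta=O(d/\epsilon)$.
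3. For each of the $J$ pairs $(T,s)$ with $1\le|T|\le k$ and $s\in[r]^T$, fix some $v\in T$. The owner of $v$ publishes the sum over aligned records of $\mathbb 1[x_v=s_v]\prod_{w\in T\setminus v}\xi_w(s_w)$, with $\mathrm{Lap}(6J\beta^{k-1}/\epsilon)$ noise.
4. The server divides the histograms by $n$ and the sums by $n_0$. It considers the MRFs of order $k$ that match them entrywise within, respectively,
$$\eta_1=c\Big(\frac1{\sqrt n}+\frac1{\epsilon n}\Big),\qquad \eta_2=c\Big(\frac1{\epsilon^{k-1}\sqrt{n_0}}+\frac1{\epsilon^kn_0}\Big),$$
where $c=c(d,u,k)$ is a large constant. It outputs one with the fewest nonzero parameters, or the uniform distribution if there is none.

LocalFit uses two rounds and does not need to know $\mathcal S$. In the next two theorems, $P$ is a fixed generic MRF and $\alpha$ is sufficiently small. Constants depend on $P$ and the partition, but not on $\alpha,\epsilon,\delta$.

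**Theorem 3 (Privacy and Error Analysis).** LocalFit is $(\epsilon,0)$-DP. If $\kappa=0$, it succeeds with
$$n=O(\alpha^{-2}+\epsilon^{-2(k-1)}),\qquad n_0=O(\epsilon^{-2(k-1)}).$$
For any $\kappa$, it succeeds with $n=n_0=O(\alpha^{-2}\epsilon^{-2(k-1)})$.

**Theorem 4 (Lower Bound).** Let $\kappa>0$ and $\delta\le\epsilon^2$. There is an MRF $P'$ with the same structure and local marginals as $P$ such that any $(\epsilon,\delta)$-DP protocol succeeding on both needs $\Omega(\alpha^{-2}\epsilon^{-2})$ aligned records. This holds even with unlimited further independent samples from the local marginals.

For $k=2$ and $\kappa>0$, the two bounds match. For $\kappa=0$, the number of aligned records does not depend on $\alpha$. By comparison, the variance bound for the frequency oracle in [19, Theorem 1] calls for order $\alpha^{-2}\epsilon^{-2k}$ aligned records. Theorem 4 does not cover protocols with a secret key, such as the sketch variant of [19].

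## 7 Related Work

**Private vertical estimation.** McGregor et al. [14] showed that two-party privacy can cost far more than central privacy, and bounded the information in a private transcript. Minimax bounds are now known for correlation [4], regression [2] and covariance [20]. Theorem 4 belongs to this line of work and is a short consequence of [11]. Theorems 1–3 identify large families of dependent distributions for which the multiplicative cost disappears.

**Unpaired data.** Statistical matching with graphical models uses attributes common to the files [9]. Graph quilting [17] recovers a Gaussian model fully when every edge joins two jointly observed variables. Sturma et al. [16] identify joint distributions from unpaired domains in linear latent causal models. We know of no earlier classification for discrete MRFs observed on disjoint attribute sets.

**Hidden variables.** Proposition 1 combines Kruskal's theorem [13], used as for latent trees [1, 5], with propagation between the two views. The closest result to Theorem 2 is that binary restricted Boltzmann machines have the expected dimension [6, 15]. That model has one observed layer and no interactions among hidden variables, whereas Theorem 2 allows all $k$-way interactions. Bounding a generic rank by degeneration follows the tropical method [6, 7]. The series in Appendix A.2 is the classical Mayer expansion [10].

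## 8 Conclusion

Local marginals often determine the global MRF up to finitely many choices. Cross-party measurements are then needed only to select the structure and one of those choices.

The results assume equal domain sizes and data drawn from an MRF. The constants in Theorem 3 may grow quickly with $d$ or with weak interactions, and we do not claim that the server's step is efficient. The exact ambiguity remains open for non-heavy cross edges on short cycles, and for sparse graphs with three or more parties.

## References

[1] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[2] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[3] K. Cai, X. Lei, J. Wei, X. Xiao. Data synthesis via differentially private Markov random fields. *PVLDB*, 2021.

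[4] A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. *NeurIPS*, 2025.

[5] J. Chang. Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Math. Biosci.*, 1996.

[6] M. Cueto, J. Morton, B. Sturmfels. Geometry of the restricted Boltzmann machine. *Contemp. Math.*, 2010.

[7] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] E. Endres, T. Augustin. Statistical matching of discrete data by Bayesian networks. *PGM*, 2016.

[10] S. Friedli, Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[11] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

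[12] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[13] J. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

[14] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[15] G. Montúfar, J. Morton. Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.*, 2017.

[16] N. Sturma, C. Squires, M. Drton, C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023.

[17] G. Vinci, G. Dasarathy, G. Allen. Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573.

[18] M. Wainwright, M. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

[19] F. Zhao, Z. Li, X. Ren, B. Ding, S. Yang, Y. Li. VertiMRF: Differentially private vertical federated data synthesis. arXiv:2406.19008.

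[20] Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

## A Appendix

### A.1 A Separation Lemma

For a set $A$ of attributes, let $\mathcal L_k(A)$ be the span of the functions on $\{0,\dots,r\}^A$ that depend on at most $k$ coordinates. The indicators $\mathbb 1[x_T=s]$, with $|T|\le k$ and $s\in[r]^T$, form a basis. Hence $\dim\mathcal L_k(A)\le(u|A|)^k$.

**Lemma 3.** Let $\mathcal N$ be a space of functions on $\{0,\dots,r\}^A$ with $\dim\mathcal N<u^{|A|-k}$. Then $e^g\mathcal L_k(A)\cap\mathcal N=0$ for almost every $g\in\mathcal L_1(A)$.

*Proof.* A nonzero $f\in\mathcal L_k(A)$ is nonzero at $u^{|A|-k}$ or more points. To see this, take a maximal $T$ with a nonzero coefficient. Fixing the coordinates outside $T$ in any way preserves that coefficient, so every such restriction is nonzero.

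Number the coordinates and put $g_0(x)=\sum_ju^jx_j$, which is injective. Gaussian elimination gives a basis of $\mathcal N$ whose supports have distinct $g_0$-minimal points. As $\tau\to\infty$, the space $e^{-\tau g_0}\mathcal N$ converges to the span of the point masses at these points. This span meets $\mathcal L_k(A)$ trivially, by the first paragraph.

So $g=\tau g_0$ works for large $\tau$. Trivial intersection is the nonvanishing of a Gram determinant that is analytic in $g$, so it holds almost everywhere. ∎

### A.2 Proof of Theorem 1

Write
$$P(x)\propto\prod_vz_v(x_v)\prod_{vw\in G}\big(1+F_{vw}(x_v,x_w)\big),$$
where $z_v(0)=1$ and $F_{vw}$ vanishes when either argument is $0$. We regard $F_{vw}=F_{wv}^{\top}$ as an $r\times r$ matrix, and set it to zero on non-edges. We use $(\log z,F)$ as coordinates.

**Step 1: Leading terms.** The marginal $P_{V_i}(x)$ is proportional to the product of the factors inside $V_i$ and a sum $Z_i(x)$. This sum runs over the other party's values and contains all remaining factors. For nonempty $S\subseteq V_i$ and $x\in[r]^S$, define
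$$L_S(x)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\log Z_i(x_R,0).$$

By Möbius inversion, the same alternating sums of $\log P_{V_i}$ are smooth coordinates for $P_{V_i}$. They equal $\log z_v+L_S$ if $S=\{v\}$, and $\log(1+F_S)+L_S$ if $S$ is a local edge. For every other $S$ they equal $L_S$, and we call such sets *free*.

A *connector* of $S$ is a connected set $B$ of the other party's attributes that contains a neighbor of each member of $S$. Expand $\log Z_i$ as a power series in $z$. Setting $z=0$ outside a set $B$ makes $Z_i$ factor over the components of $B$ and depend only on the neighbors of $B$. Hence the attributes appearing in any monomial of $L_S$ form a connector. In particular, $L_S\equiv0$ if $S$ has no connector.

Consider the monomials $\prod_{b\in B}z_b(y_b)$ with $y\in[r]^B$. Expanding $\prod(1+F)$ over subgraphs of $G[B]$ and taking the logarithm retains the connected spanning subgraphs. The cross edges only rescale the variables $z_b(y_b)$. The coefficients of these monomials in $L_S(x)$ therefore sum to
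$$K_{S,B}(x)=\sum_{y\in[r]^B}U_B(y)\prod_{a\in S}\Big(\prod_{b\in B}\big(1+F_{ab}(x_a,y_b)\big)-1\Big).\tag{2}$$
Here $U_B(y)=\sum_H\prod_{bb'\in H}F_{bb'}(y_b,y_{b'})$, summed over the connected spanning subgraphs $H$ of $G[B]$.

Fix weights $w_v\in[1,2)$ with distinct subset sums. Fix $F$, and set $z_v(s)=t^{w_v}$ for $s\in[r]$. Along some sequence $t\to0$, $\kappa$-dimensional subspaces of $\ker d\Phi$ converge to a $\kappa$-dimensional space $W$. For $\omega\in W$, write $\omega_e$ for its $F_e$-component.

Every $L_S$ is $O(t)$, together with its first derivatives. The coordinates for singletons and local edges thus show that $\omega$ has no $\log z$ component, and that $\omega_e=0$ on local edges.

Now let $S$ be free, with lightest connector $B$. All other monomials of $L_S$ have weight greater than $w(B)=\sum_{b\in B}w_b$. Dividing $dL_S=0$ by $t^{w(B)}$ and passing to the limit gives
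$$dK_{S,B}[\omega]=0.\tag{3}$$

**Step 2: Heavy edges.** We claim that, for almost every $F$, each $\omega\in W$ vanishes on all heavy edges.

Let $ab$ be heavy, where $b$ meets $D\ge9$ cross edges and $a\in V_i$ meets at most $D$. Let $A$ be the set of neighbors of $b$ in $V_i\setminus\{a\}$, and fix $j,s\in[r]$. Set the attributes of $V_i$ outside $A\cup\{a\}$ to zero. The difference between $\log P_{V_i}$ at $x_a=j$ and at $x_a=0$ is
$$\ell(x_A)+\sum_{b',s'}z_{b'}(s')F_{ab'}(j,s')\,e^{g_{b's'}(x_A)}+O(t^2).\tag{4}$$
Here $\ell\in\mathcal L_1(A)$, the attribute $b'$ ranges over the cross neighbors of $a$, $s'\in[r]$, and
$$g_{b's'}(x_A)=\sum_{a'\in A}\log\big(1+F_{a'b'}(x_{a'},s')\big).$$
The remainder also has derivatives $O(t^2)$. Any derivative of the $(b',s')$ term lies in $e^{g_{b's'}}\mathcal L_1(A)$.

Let $\mathcal N$ be the sum of $\mathcal L_1(A)$ and these spaces for $(b',s')\ne(b,s)$. Then
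$$\dim\mathcal N\le r^2D^2<u^{D-2}.$$
The last inequality follows from $2^{D-2}>D^2$ when $u=2$, and from $3^{D-4}>D^2$ when $u\ge3$.

The entries of $F$ that define $g_{bs}$ do not occur in $\mathcal N$, and they make $g_{bs}$ range over $\mathcal L_1(A)$ modulo constants. By Lemma 3, $e^{g_{bs}}\mathcal L_1(A)\cap\mathcal N=0$ for almost every $F$.

The derivative of (4) along a kernel vector is zero. For bounded kernel vectors, the derivative of the $(b,s)$ term alone is therefore $O(t^2)$. Evaluate it at $x_A=0$, divide by $t^{w_b}$ and let $t\to0$. This gives $\omega_{ab}(j,s)=0$, as claimed.

**Step 3: Propagation.** Assume that $F_e$ is invertible on every edge. If there are heavy edges, also choose $F$ as in Step 2.

Let $\{a,a'\}$ be free, with lightest connector $B$. By minimality, $B$ is an induced path from some $b$ to some $b'$, possibly with $b=b'$. Moreover, $b$ and $b'$ are the only neighbors in $B$ of $a$ and $a'$, respectively. So (2) equals $F_{ab}MF_{b'a'}$, where $M$ is the product of the matrices along the path. Equation (3) becomes
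$$\omega_{ab}MF_{b'a'}+F_{ab}M\omega_{b'a'}=0.\tag{5}$$
Call $ab$ and $b'a'$ *linked*. Also call any two heavy edges linked. In both cases, $\omega$ vanishes on one edge exactly when it vanishes on the other.

We show that chains of links join all cross edges. Since $G$ is connected, it suffices to consider two cross edges $ab$ and $a'b'$ with $b,b'$ in one block.

- *The edges share an end*, say $b=b'$; the case $a=a'$ is symmetric. If $a,a'$ are adjacent or have a second common neighbor, both edges lie on a cycle of length at most four and are heavy. Otherwise $\{a,a'\}$ is free, with lightest connector $\{b\}$.
- *The edges are disjoint.* If $a,a'$ are nonadjacent, they form a free pair that has a connector. Some cross edge at $a$ is then linked to some cross edge at $a'$, and the first case completes the chain. If $a,a'$ are adjacent and $b,b'$ are not, apply the same argument to $\{b,b'\}$. If both pairs are adjacent, the edges lie on a 4-cycle and are heavy.

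Hence $\omega\mapsto\omega_e$ is injective on $W$ for every cross edge $e$, and
$$\kappa\le r^2.\tag{6}$$
If there is a heavy edge, then $\kappa=0$. This agrees with the theorem, because some block then has at least nine neighbors. From now on, assume that no edge is heavy.

**Step 4: A block with three neighbors.** Take $F_e=I$ on local edges and $F_e=f_eI$ on cross edges, with distinct $f_e>0$. Let $\omega\in W$. By (5) and Step 3, there is a matrix $\Gamma$ such that $\omega_e/f_e\in\{\pm\Gamma,\pm\Gamma^\top\}$ on every cross edge. We show that $\Gamma=0$.

If some attribute has three cross neighbors, let $S$ consist of three of them. Its lightest connector $B$ is then a single attribute. Otherwise, let $S$ be any three neighbors of a block, with lightest connector $B$. If $|B|\ge2$, then $G[B]$ has two non-cut vertices. By minimality, each is the only neighbor in $B$ of some member of $S$.

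In all cases we can write $S=\{a_1,a_2,a_3\}$, where $a_1$ and $a_2$ each have one neighbor in $B$, and $a_3$ has one or two. Also, $U_B(y)$ is a positive constant when $y$ is constant, and is zero otherwise.

Apply (3) at $x=(j,s,s)$ with $j\ne s$. For constant $y\not\equiv s$, the factors of $a_2$ and $a_3$ in (2) both vanish, so that term has zero derivative. For $y\equiv s$, only the factor of $a_1$ vanishes. Hence $\omega_{a_1b}(j,s)=0$, where $b$ is the neighbor of $a_1$ in $B$. So $\Gamma$ is diagonal.

Now apply (3) at $x=(s,s,s)$. The logarithmic derivative gives
$$(\pm1\pm1+\lambda)\,\Gamma(s,s)=0,$$
where $\lambda=\pm1$ if $a_3$ has one neighbor in $B$. Suppose instead that it has two, with edge weights $f$ and $f'$. These two edges are linked through $a_3$, so their matrices $\omega_e/f_e$ have opposite diagonals. Differentiating $(1+f)(1+f')-1$ then gives
$$\lambda=\pm\frac{f-f'}{f+f'+ff'}.$$
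In both cases $0<|\lambda|\le1$, whereas $\pm1\pm1\in\{0,\pm2\}$. Thus $\Gamma=0$ and $\kappa=0$.

**Step 5: All blocks have at most two neighbors.** Let $q$ be the number of cross edges, and let $p$ be the number of distinct nonadjacent pairs of the form $N(C)$. These pairs are the only free sets that have a connector. The rank of $d\Phi$ is therefore at most the number of vertex and local-edge parameters plus $pr^2$. Hence $\kappa\ge(q-p)r^2$.

A block with two neighbors meets at least two cross edges, and each cross edge meets two blocks. So $p\le q$, with equality exactly for a ring. If $G$ is not a ring, (6) now gives $\kappa=r^2$.

**Step 6: Rings.** The blocks form a cycle $C_1,\dots,C_q$ with $q$ even. Orient the cross edge $e_j$ from $C_j$ to $C_{j+1}$, with indices modulo $q$.

*Upper bound.* Take $F_{e_1}=\mathrm{diag}(1,\dots,r)$ and $F_e=I$ on all other edges. The sets $N(C_j)$ are distinct, so (5) gives
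$$\omega_{e_j}F_{e_{j+1}}+F_{e_j}\omega_{e_{j+1}}=0\quad\text{for all }j.$$
Going once around the cycle shows that $\omega_{e_1}$ commutes with $F_{e_1}$. It is therefore diagonal, and $\kappa\le r$.

*Lower bound.* Allow an arbitrary positive $u\times u$ factor $\Psi_j$ on $e_j$. Let $R_j(s,s')$ be the total local weight of the configurations of $C_j$ that have value $s$ at the end of $e_{j-1}$ and $s'$ at the start of $e_j$. Each unnormalized local marginal is a product of that party's own factors and entries of the matrices $\Psi_{j-1}R_j\Psi_j$.

Put $\Lambda_j=\Psi_jR_{j+1}\Psi_{j+1}\cdots\Psi_{j-1}R_j$, so that $\Lambda_{j-1}\Psi_{j-1}R_j=\Psi_{j-1}R_j\Lambda_j$. For each $l\in[r]$, the perturbation
$$\dot\Psi_j=(-1)^j\Lambda_j^{\,l}\Psi_j$$
leaves every $\Psi_{j-1}R_j\Psi_j$ stationary. It therefore gives a vector in $\ker d\Phi$.

It remains to show that these $r$ vectors are independent at some generic point. Their $\theta_{e_1}$-components are the entrywise ratios of $\Lambda_1^l\Psi_1$ to $\Psi_1$, up to sign and modulo row and column effects. A dependence among these components means that
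$$\sum_{l=1}^rc_l\Lambda_1^l=E+\Psi_1E'\Psi_1^{-1}\quad\text{for some diagonal matrices }E,E'.\tag{7}$$

Independence is the nonvanishing of a minor that is rational in $(\Psi_1,\Lambda_1)$, so we may test it at a complex point. Let $\Psi_1$ be the Fourier matrix. Let $\Lambda_1$ be the cyclic shift times the diagonal matrix of $u$-th roots of unity. The right side of (7) is diagonal plus circulant, so it is constant along the $l$-th cyclic diagonal for each $l\in[r]$. The matrix $\Lambda_1^l$ is supported on that diagonal and is not constant there. Hence all $c_l=0$, and the minor is not identically zero.

Choose local factors that strongly favor equal values, so that every $R_j$ is invertible. Choose $\Psi_j$ invertible for $j>2$. As $\Psi_1$ and $\Psi_2$ vary over positive matrices, $(\Psi_1,\Lambda_1)$ covers a real open set. So the minor is nonzero at some positive choice of factors, and hence on an open set of them.

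The map from log-factors to $\theta$ is linear and onto. Thus $\dim\ker d\Phi\ge r$ on an open set of parameters, which contains a generic one. Therefore $\kappa=r$. ∎

### A.3 Proof of Proposition 1

Write $T_{vw}$ for the two-way table of $(v,w)$ and $T_{v|w}$ for the conditional table. Under $P$, all these tables are invertible, because they are products of invertible matrices along paths.

If every block met at most two cross edges, all cross edges would lie on one path. So some block $C$ has three neighbors $a_1,a_2,a_3$. They are conditionally independent given their median $b\in C$.

Their local three-way table is thus a mixture of $u$ product distributions with three invertible factor matrices. By Kruskal's theorem [13], such a decomposition into $u$ terms is unique up to order. The mixture weights are distinct and appear in the local marginal of $b$, which fixes the order. This determines $T_{a_1b}$.

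Let $b_1$ be the neighbor of $a_1$ in $C$. Then $T_{a_1|b_1}=T_{a_1b}T_{b_1b}^{-1}$, and $T_{b_1b}$ is local. So the table of the cross edge $a_1b_1$ is determined.

Now grow a subtree with known distribution, starting from this edge. Let $v$ be a new attribute adjacent to some $w$ in the subtree. The subtree contains an attribute $v'$ from the party of $v$, so $T_{v|w}=T_{vv'}T_{wv'}^{-1}$ is determined. Induction recovers $P$. ∎

### A.4 Proof of Theorem 2

The necessary condition compares the number of parameters with the number of cells in the local marginals. We prove sufficiency.

Write $P\propto e^h$ with $h\in\mathcal L_k(V)$. Fix a party $i$ of size $D$. Write a configuration as $(x,y)$, where $x$ is its part on $V_i$. Let $|y|$ be the number of nonzero coordinates of $y$.

*Claim.* For almost every $h$, the spaces $e^{h(\cdot,y)}\mathcal L_k(V_i)$ with $|y|\le k-1$ are linearly independent.

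By analyticity, it suffices to construct one such $h$. There are at most $(ud)^{k-1}$ spaces, each of dimension at most $(uD)^k$. By (1), any proper subfamily has total dimension less than $u^{D-k}$.

Process the configurations $y$ in order of nondecreasing $|y|$. For $g\in\mathcal L_1(V_i)$, the function
$$(x,y')\mapsto g(x)\,\mathbb 1[y'\text{ agrees with }y\text{ on the support of }y]$$
belongs to $\mathcal L_k(V)$. Adding it to $h$ adds $g$ to $h(\cdot,y)$ and leaves $h(\cdot,y')$ unchanged for every earlier $y'$. Apply Lemma 3 to $e^{-h(\cdot,y)}$ times the sum of the earlier spaces. It gives a $g$ that makes the new space independent of the earlier ones. This proves the claim.

Fix an $h$ for which the claim holds for all parties. Let $P_t$ be proportional to $e^h$ times $t$ raised to the number of nonzero coordinates.

Suppose that $\kappa>0$. For every $t>0$, centering a kernel direction at $P_t$ gives a unit vector $f_t\in\mathcal L_k(V)$ with $\mathbb E_{P_t}[f_t\mid x_{V_i}]=0$ for all $i$. For each party, this says that
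$$\sum_yt^{|y|}e^{h(\cdot,y)}f_t(\cdot,y)=0.$$
The terms with $|y|\ge k$ are $O(t^k)$. The other terms lie in fixed independent subspaces, so each of them is also $O(t^k)$. Hence $f_t(\cdot,y)=O(t)$ whenever $|y|\le k-1$.

Consider any configuration with at most $k$ nonzero coordinates. It has at most $k-1$ of them outside some party, so $f_t$ tends to zero there as $t\to0$. By Möbius inversion, the values at these configurations determine a function in $\mathcal L_k(V)$. Thus $f_t\to0$, which contradicts $\|f_t\|=1$. ∎

### A.5 Proof of Theorem 3

**Privacy.** Each histogram has $\ell_1$-sensitivity $2$. Given the messages of Step 2, each sum in Step 3 has sensitivity at most $2\beta^{k-1}$. Each of Steps 1–3 thus costs at most $\epsilon/3$, and adaptive composition gives $(\epsilon,0)$-DP.

**Error.** Given a record, its randomized responses are independent. The summands in Step 3 are therefore unbiased for $P(x_T=s)$. They are independent across records and bounded by $\beta^{k-1}$. By Chebyshev's inequality and a union bound, for large $c$ the true $P=P_\theta$ is feasible in Step 4 with probability at least $0.9$. Assume that it is.

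Every feasible $\hat\theta$ then has its probabilities $P_{\hat\theta}(x_T=s)$ within $2\eta_2$ of the true ones. Apply the diffeomorphism of Section 2.2 to the complete structure. It gives $\|\hat\theta-\theta\|=O(\eta_2)$ once $\eta_2$ is below a constant that depends on $P$. Taking $n_0=O(\alpha^{-2}\epsilon^{-2(k-1)})$ proves the bound for general $\kappa$.

Now let $\kappa=0$. Taking $n_0=O(\epsilon^{-2(k-1)})$ makes $\eta_2$ as small a constant as we wish. Every nonzero coordinate of $\theta$ is then nonzero in every feasible point. The sparsest feasible point therefore has the same support as $\theta$, and so has structure $\mathcal S$.

Within this structure, $d\Phi_\theta$ is injective. For $\hat\theta$ close enough to $\theta$, it follows that
$$\|\hat\theta-\theta\|=O\big(\|\Phi(\hat\theta)-\Phi(\theta)\|\big)=O(\eta_1).$$
The total variation error is thus at most $\alpha$ once $n$ is a large multiple of $\alpha^{-2}+(\alpha\epsilon)^{-1}$. The stated bound follows from $2(\alpha\epsilon)^{-1}\le\alpha^{-2}+\epsilon^{-2}$ and the requirement $n\ge n_0$. ∎

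### A.6 Proof of Theorem 4

The fiber of $\Phi$ through $\theta$ is locally a manifold of positive dimension. For small $\alpha$, it therefore contains an MRF $P'$ at total variation distance $3\alpha$ from $P$. If a protocol succeeds on both, its two transcript distributions are at distance at least $0.8$. Further independent local samples have the same law under $P$ and $P'$, so we treat them as private coins.

**Decomposition.** Write $\mathbf 1_x$ for a point mass. A *checkerboard* is a function $(\mathbf 1_x-\mathbf 1_{x'})\otimes(\mathbf 1_y-\mathbf 1_{y'})$, where $x\ne x'$ are configurations of one party and $y\ne y'$ are configurations of all the others.

A function orthogonal to all checkerboards is a sum of functions of single parties, as one sees by changing one party at a time. The difference $P'-P$ is orthogonal to all such sums, so it lies in the span of the checkerboards.

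Expand $P'-P$ in a fixed basis of checkerboards. This leads from $P$ to $P'$ in $O(1)$ steps, each of which adds one checkerboard with a coefficient $\gamma=O(\alpha)$. For small $\alpha$, all intermediate distributions have entries at least $p_0=\frac12\min_xP(x)$, and $|\gamma|\le p_0$.

**One step.** Before the step, write the distribution as $(1-4p_0)Q+4p_0U$, where $U$ is uniform on the four cells of the checkerboard. The step replaces $U$ by a pair of unbiased bits with correlation $\rho=\gamma/p_0$.

Let public coins decide which records come from $Q$ and what their values are. Condition on these coins, and merge all participants except the checkerboard's party. We obtain an $(\epsilon,\delta)$-DP two-party protocol on at most $n_0$ independent pairs $\zeta_l=(X_l,Y_l)$. Independence and the chain rule give
$$I(\Pi;X,Y)\le\sum_l\Big(I(\Pi;X_l\mid\zeta_{-l})+I(\Pi;Y_l\mid X_l,\zeta_{-l})\Big).$$

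Each term concerns an $(\epsilon,\delta)$-DP mechanism on one bit, because mixing over the rest of a record preserves the privacy inequality. By Lemma 1, the sum is at most $n_0(\epsilon^2+2\delta)\le3n_0\epsilon^2$.

By Lemma 2 and Pinsker's inequality, one step changes the transcript distribution by $O(|\rho|\epsilon\sqrt{n_0})=O(\alpha\epsilon\sqrt{n_0})$ in total variation. Summing over the steps gives $0.8\le O(\alpha\epsilon\sqrt{n_0})$, so $n_0=\Omega(\alpha^{-2}\epsilon^{-2})$. ∎
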